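# Reward-Free Limits for RL-Tuned Language Models via Higher-Order Birkhoff–Hopf Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Hong describe an instruction-tuned language model as an exponential tilt of a reversible pretrained kernel. Their convergence bounds involve a drift constant and a spectral gap, both of which depend on the reward. We determine, for each pretrained model, how far these bounds can be made independent of the reward.

For the spectral gap, the worst case over all rewards is exactly $2/(1+\kappa)$, where $\kappa$ is the best constant in a reverse Cauchy–Schwarz inequality. Four states determine $\kappa$ within a factor of two. Under every reward, self-correction mixes and reaches any set of constant stationary mass in $O(\kappa)$ rounds, with no drift condition. Every pretrained model admits matching lower bounds.

For higher eigenvalues, we prove a higher-order form of the Birkhoff–Hopf inequality. If some reward creates $2m$ slow modes, then a reward on at most $2m$ states creates $m$ traps that are equally slow, up to an absolute constant. Replacing $2m$ modes by $m$ costs a factor polynomial in $m$, and an example shows that a polynomial loss is unavoidable.

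## 1 Introduction

A language model that repeatedly revises its own answer runs a Markov chain on drafts. Song et al. (2025) report that such chains approximately satisfy detailed balance. Tan & Hong (2025) derive this property from KL-regularized reinforcement learning (RL) and deduce three guarantees. The KL divergence to equilibrium does not increase (their Theorem 4.5). A drift condition bounds hitting times (Theorem 4.7). A spectral gap bounds the convergence of the expected potential (Theorem 4.8). The drift and the gap belong to the tuned chain, however, so they have to be established again for every reward and every regularization strength.

In this paper, we find the best guarantees that follow from the pretrained model alone. We first compute the worst-case gap exactly, in terms of one number $\kappa$. We then show that $\kappa$ also determines the worst-case mixing and hitting times up to absolute constants. The upper bounds do not involve the reward, the initial draft or the number of states. The lower bounds hold for each pretrained model individually.

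The number $\kappa$ may be infinite, and the natural question is then how many traps a reward can create. Let $\lambda_k^*$ be the worst $k$-th Laplacian eigenvalue over all rewards. We define an explicit quantity $\varrho_m$, computed from sets of at most $2m$ states, and prove
$$\tfrac12\lambda_m^*\;\le\;\min\{1,\varrho_m\}\;\le\;C\,\lambda_{2m}^*$$
with an absolute constant $C$. This gives a bound on the higher singular values of nonnegative matrices. To our knowledge, dimension-free bounds of this kind with the optimal dependence on small submatrices were known only for the second one.

## 2 Related Works

**Markov chains under reweighting.** Koriyama & Liang (2026) study hitting times of inference-time refinement by expanding around the untuned model. Olesker-Taylor et al. (2024) show that bounded-degree regular expanders keep a spectral gap when adjacent edge weights have ratio close to one, and can lose it when the ratio is large. Kim & Rao (2026) transfer a gap from a reversible proposal to its Metropolis chain under oscillation or tail conditions. These positive results restrict the reweighting, whereas we allow every reweighting of the states.

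**Spectral bounds that survive all scalings.** The closest result is due to Birkhoff (1957) and Hopf (1963). For a positive matrix $c$, every non-leading eigenvalue has modulus at most $\tanh(\Delta/4)$ times the leading one, where $e^\Delta$ is the largest cross ratio $c(x,y)c(x',y')/(c(x,y')c(x',y))$. This bound is invariant under scaling, but one zero entry makes it vacuous. For example, a model that moves to a uniformly random different draft has $\Delta=\infty$ and $\kappa=1$.

The case $\kappa=1$ is that of quadratic Lorentzian polynomials (Anari et al., 2019; Brändén & Huh, 2020), which Baker et al. (2026) relate to Ptolemy-type inequalities. Spectral bounds under all external fields are also studied as fractional log-concavity (Alimohammadi et al., 2021). Our formula covers every value of $\kappa$.

For higher eigenvalues, Lee et al. (2014) find $m$ disjoint sets of conductance $O(\sqrt{\lambda_{2m}\log m})$; see also Louis et al. (2012). We borrow the radial spectral embedding and its spreading property from the former paper. We show that the square root and the logarithm both disappear once states may be reweighted, and that each set then needs only two states.

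## 3 Preliminary

Let $\mathcal S$ be a finite set of at least two states. Given a pretrained kernel $\pi_{\rm pre}$, a reward $r$ and $\beta>0$, the policy that maximizes expected reward minus $\beta$ times the KL divergence to $\pi_{\rm pre}$ is (Rafailov et al., 2023)
$$T(y\mid x)\;\propto\;\pi_{\rm pre}(y\mid x)\,e^{r(x,y)/\beta}.\tag{1}$$

For a symmetric matrix $A$, write $A(u,v)=\sum_{x,y}A(x,y)u(x)v(y)$, and identify sets with their indicators. A *scaling* of $A$ is a matrix $A(x,y)a(x)a(y)$ with $a>0$.

Suppose that $T$ is reversible with stationary law $\pi$, and put $Q(x,y)=\pi(x)T(y\mid x)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. We also write $\chi(P\,\|\,\pi)=\|P/\pi-1\|$ and
$$\mathcal E(\varphi)=\langle\varphi,(I-T)\varphi\rangle=\tfrac12\sum_{x,y}Q(x,y)(\varphi(x)-\varphi(y))^2 .$$
The eigenvalues of $I-T$ are $0=\lambda_1\le\lambda_2\le\cdots$. For disjoint nonempty sets $U_1,\dots,U_m$, the min–max principle on the span of their indicators gives the standard bound
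$$\lambda_m\le 2\max_i\frac{Q(U_i,U_i^c)}{\pi(U_i)}.\tag{2}$$

## 4 Behavior of the Spectral Gap

We work throughout under the two assumptions of Tan & Hong (2025).

**Assumption 4.1 (Potential Reward).** There is a function $h:\mathcal S\to\mathbb R$ with $r(x,y)=h(y)-h(x)$.

**Assumption 4.2 (Symmetric Pretraining).** The matrix $c(x,y)=p_{\rm data}(x)\,\pi_{\rm pre}(y\mid x)$ is symmetric, and its support graph is connected.

Put $w=e^{h/\beta}$. By (1), the tuned chain $T_w$ is reversible, with
$$Q_w(x,y)=\frac{c(x,y)w(x)w(y)}{c(w,w)},\qquad \pi_w(x)=\sum_yQ_w(x,y).$$
Its potential is $V=-\log\pi_w$, up to a constant. As $h$ and $\beta$ vary, $w$ ranges over all positive functions. We define the *reward-free eigenvalues*, for $k\le|\mathcal S|$, by
$$\lambda_k^*=\min\Big\{1,\ \inf_{w>0}\lambda_k(T_w)\Big\}.$$
The cap at $1$ discards negative eigenvalues of $T_w$, which describe oscillation rather than trapping.

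The relevant invariant of the pretrained model is
$$\kappa=\sup\frac{\sqrt{c(u,u)\,c(v,v)}}{c(u,v)}\in[1,\infty],$$
where the supremum is over $u,v\ge0$ with $c(u,u)c(v,v)>0$. If $\kappa<\infty$, every scaling $A$ of $c$ satisfies
$$A(u,u)\,A(v,v)\le\kappa^2A(u,v)^2\qquad\text{for all }u,v\ge0.\tag{3}$$

**Theorem 4.3 (Exact Reward-Free Gap).** For every pretrained model, $\lambda_2^*=2/(1+\kappa)$.

*Proof.* **Upper bound.** We may assume $\kappa>1$. Choose $u,v$ with $c(u,u)=c(v,v)=1$ and with $b=c(u,v)<1$ arbitrarily close to $1/\kappa$. By continuity, we may take $u$ and $v$ positive.

Put $w=u+v$ and $\varphi=(u-v)/w$. Then $|\varphi|\le1$, and $\varphi$ has mean zero under $\pi_w$ because $c(u-v,u+v)=0$. Moreover,
$$\langle\varphi,T_w\varphi\rangle=\frac{c(u-v,u-v)}{c(w,w)}=\frac{1-b}{1+b}>0 .$$
Since $\|\varphi\|\le1$, we get $\lambda_2(T_w)\le 2b/(1+b)$. Now let $b\to1/\kappa$.

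**Lower bound.** We may assume $\kappa<\infty$. Let $\mathcal A$ be the set of symmetric nonnegative matrices on $\mathcal S$ that have largest eigenvalue $1$ and satisfy (3). This set is compact. It contains $Q_w(x,y)/\sqrt{\pi_w(x)\pi_w(y)}$, which is similar to $T_w$.

Choose $A\in\mathcal A$ whose second largest eigenvalue $\mu$ is maximal. It suffices to prove $\mu\le(\kappa-1)/(\kappa+1)$, so assume $\mu>0$. Ignore the zero rows and columns of $A$. What remains is irreducible, since the indicators of two components would violate (3). Hence $\mu<1$. Let $e>0$ and $f$ be Euclidean orthonormal eigenvectors for $1$ and $\mu$.

We show that $|f|=e$. An equal-modulus condition of this type is familiar from optimal matrix scaling (Golub & Varah, 1974). Fix a state $x$, and multiply row $x$ and column $x$ of $A$ by $(1-t)^{-1/2}$. The eigenvalues of the resulting matrix $A_t$ are the min–max values of
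$$\frac{A(\xi,\xi)}{|\xi|^2-t\,\xi(x)^2}.$$
The largest eigenvalue is simple, so it equals $1+t\,e(x)^2+O(t^2)$. On $\operatorname{span}(e,f)$, the quotient has the distinct critical values $1$ and $\mu$ at $t=0$. Restricting to this plane shows that the second eigenvalue of $A_t$ is at least $\mu(1+t\,f(x)^2)+O(t^2)$.

After division by its largest eigenvalue, $A_t$ belongs to $\mathcal A$. Maximality of $\mu$, applied to both signs of $t$, forces $f(x)^2=e(x)^2$.

Consequently $u=(e+f)/2$ and $v=(e-f)/2$ are nonnegative. They satisfy
$$A(u,u)=A(v,v)=\frac{1+\mu}4,\qquad A(u,v)=\frac{1-\mu}4 .$$
Inequality (3) gives $1+\mu\le\kappa(1-\mu)$, as required. ∎

The definition of $\kappa$ involves all states at once, but four states nearly determine it. For two pairs with $c(x,y)c(x',y')>0$, where repeated states are allowed, consider the ratio
$$\frac{\sqrt{c(x,y)\,c(x',y')}}{\sqrt{c(x,x')\,c(y,y')}+\sqrt{c(x,y')\,c(y,x')}}.\tag{4}$$
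Let $\Pi$ be its maximum, possibly infinite. If the two pairs share a state, one term of the denominator equals the numerator. Thus a ratio above $1$ forces the pairs to be disjoint.

**Theorem 4.4 (Four States Suffice).** $\Pi\le\kappa\le2\Pi$.

*Proof.* Take $u=s\mathbf 1_x+s^{-1}\mathbf 1_y$ and $v=t\mathbf 1_{x'}+t^{-1}\mathbf 1_{y'}$ with $s,t>0$. Then $c(u,u)\ge2c(x,y)$ and $c(v,v)\ge2c(x',y')$, while
$$c(u,v)=st\,c(x,x')+\frac{c(y,y')}{st}+\frac st\,c(x,y')+\frac ts\,c(y,x').$$
The quantities $st$ and $s/t$ can be chosen independently. The infimum of $c(u,v)$ is therefore twice the denominator of (4), which proves $\kappa\ge\Pi$.

Conversely, if $\Pi<\infty$, every quadruple satisfies
$$c(x,y)c(x',y')\le2\Pi^2\big(c(x,x')c(y,y')+c(x,y')c(y,x')\big).$$
Multiplying by $u(x)u(y)v(x')v(y')$ and summing gives $c(u,u)c(v,v)\le4\Pi^2c(u,v)^2$. ∎

In particular, $\lambda_2^*=0$ exactly when there are states $x,y,z$ with $c(x,y)>0=c(x,z)=c(y,z)$. Checking all quadruples estimates $\lambda_2^*$ within a factor of two in polynomial time. The exact value is harder to obtain.

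**Proposition 4.5.** Both constants in Theorem 4.4 are optimal, and computing $\lambda_2^*$ exactly is NP-hard.

*Proof.* Let $G$ be a graph with clique number $\omega\ge2$, and let $A$ be the adjacency matrix of two disjoint copies of $G$. Up to normalization, put $c(x,y)=1+MA(x,y)$ with $M>0$.

Motzkin & Straus (1965) proved that the maximum of $A(u,u)$ over probability vectors is $1-1/\omega$. Probability vectors also satisfy $c(u,v)\ge1$, with equality when they are supported on different copies. Hence
$$\kappa=1+M(1-1/\omega).$$
All entries lie in $[1,1+M]$, and taking one edge from each copy gives $\Pi=(1+M)/2$. As $M\to\infty$, the ratio $\kappa/\Pi$ tends to $2-2/\omega$. This equals $1$ at $\omega=2$ and tends to $2$ as $\omega\to\infty$. For $M=1$, Theorem 4.3 recovers $\omega$ from $\lambda_2^*$. ∎

### 4.1 The Case of Repeated Revision

A gap alone does not give a reward-free convergence time, because the factor $\chi(P_0\,\|\,\pi)$ in the bound of Tan and Hong is unbounded as the reward varies. We now remove this factor, together with their drift condition, without losing a logarithm.

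Let $P_t$ be the law after $t$ rounds, and let $\tau_B$ be the first time $t\ge 0$ at which the chain is in $B$. Put $\bar P_t=(P_{t+1}+P_{t+2})/2$. Some averaging is necessary, since a model that alternates between two drafts has $\kappa=1$.

**Theorem 4.6 (Reward-Free Convergence).** Suppose $\kappa<\infty$. For every $h$, $\beta$ and $P_0$, the following hold with $\pi=\pi_w$.

1. $\mathrm{KL}(P_1\,\|\,\pi)\le\log(2\kappa^2)$.
2. For $t\ge10\kappa$, we have $\chi(\bar P_t\,\|\,\pi)\le4e^{5-t/(2\kappa)}+\kappa/(3t)$.
3. For every state $x$ and nonempty set $B$, we have $\mathbb E_x\tau_B\le10\kappa/\pi(B)$.

By Cauchy–Schwarz, the bound in part 2, multiplied by $\sqrt{\operatorname{Var}_\pi V}$, also bounds the error in the expected potential under $\bar P_t$.

*Proof.* Write $T=T_w$ and $Q=Q_w$.

**The first round.** Apply (3) to $Q$ with $u=\mathbf 1_x/\pi(x)+\mathbf 1_y/\pi(y)$ and $v=1$. Here $Q(u,v)=2$, $Q(v,v)=1$ and $Q(u,u)\ge2T(y\mid x)/\pi(y)$. So $T(y\mid x)\le2\kappa^2\pi(y)$. The density $g=P_1/\pi$ therefore satisfies $g\le2\kappa^2$ and $\|g\|^2\le2\kappa^2$. This proves part 1.

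**Small sets.** Let $\psi\ge0$ have support of $\pi$-measure $s\in(0,1/4]$, and let $v$ be the indicator of $\{\psi=0\}$. Then
$$Q(v,v)\ge\tfrac12,\qquad Q(\psi^2,v)\le\mathcal E(\psi),\qquad Q(\psi^2,\psi^2)\ge Q(\psi,\psi)^2/s,$$
the last by Cauchy–Schwarz. Applying (3) to $\psi^2$ and $v$ gives $Q(\psi,\psi)\le\kappa\sqrt{2s}\,\mathcal E(\psi)$. Hence
$$\|\psi\|^2=\mathcal E(\psi)+Q(\psi,\psi)\le(1+\kappa\sqrt{2s})\,\mathcal E(\psi).\tag{5}$$

**Decay of the density.** We insert (5) into the usual Nash argument (Diaconis & Saloff-Coste, 1996; Goel et al., 2006). Put $\bar T=(I+T)/2$, $g_t=\bar T^tg$ and $N_t=\|g_t\|^2$. The sequence $N_t$ is nonincreasing and at most $2\kappa^2$.

Suppose $N_t\ge16$, and take $\psi=(g_t-N_t/4)_+$. Markov's inequality gives $s\le4/N_t$. We also have $\mathcal E(\psi)\le\mathcal E(g_t)$, and $\|\psi\|^2\ge N_t/2$ because $\psi^2\ge g_t^2-N_tg_t/2$. Since $1\le\kappa\sqrt{2/N_t}$, inequality (5) yields
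$$\frac{N_t}2\le\frac{3\sqrt2\,\kappa}{\sqrt{N_t}}\,\mathcal E(g_t).$$
The spectrum of $\bar T$ lies in $[0,1]$, so
$$N_t-N_{t+1}\ge\tfrac12\mathcal E(g_t)\ge\frac{N_t^{3/2}}{17\kappa}.$$
By convexity, $N_{t+1}^{-1/2}\ge N_t^{-1/2}+1/(34\kappa)$. As $9/34>1/4$, it follows that $\|g_{t_0}\|\le4$ at time $t_0=\lceil9\kappa\rceil\le10\kappa$.

Theorem 4.3 gives $\lambda_2\ge1/\kappa$. Therefore
$$\|\bar T^t(g-1)\|\le4e^{5-t/(2\kappa)}\qquad(t\ge10\kappa).$$
Now $\bar P_t/\pi-1=\bar TT^t(g-1)$. At an eigenvalue $\mu\ge0$ of $T$, the multiplier $\frac{1+\mu}2\mu^t$ is at most $(\frac{1+\mu}2)^t$. At an eigenvalue $\mu<0$, its modulus is at most $1/(2et)$. Splitting $g-1$ accordingly and using $\|g-1\|\le\sqrt2\kappa$ proves part 2.

**Hitting times.** Let $H(x)=\mathbb E_x\tau_B$. Then $H=0$ on $B$ and $(I-T)H=1$ off $B$, so $\mathcal E(H)=\mathbb E_\pi H\le\|H\|$. Since $H$ vanishes on $B$, we have $\operatorname{Var}_\pi H\ge\pi(B)\|H\|^2$. The gap bound then gives $\|H\|\le\kappa/\pi(B)$.

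The inequalities $H\le1+TH$ and $H\le\frac12+\bar TH$ hold everywhere. Taking $P_0$ to be the point mass at $x$, we obtain
$$H(x)\le1+\frac{t_0}2+\langle g_{t_0},H\rangle\le1+5\kappa+\frac{4\kappa}{\pi(B)}\le\frac{10\kappa}{\pi(B)}.\qquad∎$$

We next show that no pretrained model admits a better time scale. Let $t_{\rm mix}(w)$ be the least $t\ge0$ at which $\bar P_t$ is within total variation distance $1/4$ of $\pi_w$ for every $P_0$. Let $B_w$ be the set of global minimizers of $V$.

**Theorem 4.7 (Matching Lower Bounds).** If $2<\kappa\le\infty$, then
$$\frac\kappa4-2\le\sup_wt_{\rm mix}(w)\le16\kappa,\qquad\quad \frac\kappa8\le\sup_{w:\ \pi_w(B_w)\ge1/3}\ \max_x\ \mathbb E_x\tau_{B_w}\le30\kappa .$$
The hitting-time lower bound needs only functions $h$ that are constant outside four states.

*Proof.* The upper bounds follow from Theorem 4.6. For mixing, take $t=\lceil15\kappa\rceil$ and use that total variation is at most $\chi/2$.

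For the mixing lower bound, take $w$ with $\lambda=\lambda_2(T_w)<1$. Start the chain where the corresponding eigenfunction has largest modulus. Testing against this eigenfunction shows that twice the total variation distance is at least $(1-\lambda)^{t+2}\ge1-(t+2)\lambda$. Thus $t_{\rm mix}(w)\ge1/(2\lambda)-2$, and Theorem 4.3 applies.

For the hitting time, note that $\Pi>1$, and fix $b\in(1/\Pi,1)$. The proof of Theorem 4.4 provides $u$ and $v$ supported on disjoint sets $U$ and $U'$, each of at most two states. After rescaling,
$$c(u,u)=4,\qquad c(v,v)=1,\qquad c(u,v)=2b'\quad\text{with } b'<b .$$
Put $w=u+v+\eta$ for a small constant $\eta>0$. As $\eta\to0$,
$$\pi_w(U)\to\frac{4+2b'}{5+4b'},\qquad\pi_w(U')\to\frac{1+2b'}{5+4b'},\qquad\frac{Q_w(U',\mathcal S\setminus U')}{\pi_w(U')}\to\frac{2b'}{1+2b'}<2b .$$
The mass of all other states tends to zero. Half of the first limit exceeds both $1/3$ and the second limit. So, for small $\eta$, we have $B_w\subseteq U$ and $\pi_w(B_w)\ge1/3$.

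Start the chain from $\pi_w$ conditioned on $U'$. Its law is always at most $\pi_w/\pi_w(U')$, so it leaves $U'$ within $t$ rounds with probability at most $2bt$. Hence
$$\mathbb E\tau_{B_w}\ge\sum_{t\ge0}(1-2bt)_+\ge\frac1{4b}.$$
Letting $b\to1/\Pi$ gives the lower bound $\Pi/4\ge\kappa/8$. ∎

## 5 Behavior of Higher Eigenvalues

Two weakly linked pairs of drafts are enough to make $\kappa$ large. We now ask how many slow modes a reward can create, and again find that a few states decide the answer.

An *$m$-configuration* is a list of $m$ pairs $(x_i,y_i)$ with $c(x_i,y_i)>0$. States may be repeated. Index its $2m$ entries as $z_s$, and let $\bar s$ be the position paired with $s$. Define the nonnegative $2m\times2m$ matrix
$$R_{st}=\frac{c(z_{\bar s},z_t)}{c(z_{\bar s},z_s)}\quad\text{if }t\notin\{s,\bar s\},\qquad R_{st}=0\quad\text{otherwise}.$$
Let $\varrho_m$ be the smallest spectral radius of $R$ over all $m$-configurations. A scaling of $c$ conjugates $R$ by a diagonal matrix, so it leaves $\varrho_m$ unchanged.

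For $m=2$, put $p=c(x,x')c(y,y')$ and $q=c(x,y')c(y,x')$. The matrix $c(x,y)c(x',y')R^2$ consists of two $2\times2$ diagonal blocks. Each has both diagonal entries equal to $p+q$, and off-diagonal entries with product $4pq$. Its largest eigenvalue is thus $(\sqrt p+\sqrt q)^2$. So the spectral radius of $R$ is the reciprocal of (4), and $\varrho_2=1/\Pi$.

**Theorem 5.1 (Higher-Order Birkhoff–Hopf Inequality).** Let $2\le m\le k\le|\mathcal S|$. Then
$$\frac{\lambda_m^*}2\;\le\;\min\{1,\varrho_m\}\;\le\;5\cdot10^5\Big(\frac k{k-m+1}\Big)^4\lambda_k^* .$$
Moreover, if $\varrho_m<b<1$, some $h$ that is constant outside $2m$ states creates $m$ disjoint traps. Each trap has at most two states, and from either state the chain leaves it in one round with probability less than $b$.

*Proof.* **Building traps.** Take a configuration whose matrix $R$ has spectral radius less than $b<1$. Any two of its pairs define a principal submatrix, whose spectral radius is also below $1$. Their ratio (4) thus exceeds $1$, so the pairs are disjoint.

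The vector $a=(bI-R)^{-1}\mathbf 1$ is positive and satisfies $Ra<ba$. Row $\bar s$ of this inequality reads
$$\sum_{t\notin\{s,\bar s\}}c(z_s,z_t)\,a_t<b\,c(z_s,z_{\bar s})\,a_{\bar s}.$$
Put $w=\sum_sa_s\mathbf 1_{z_s}+\eta$. For small $\eta>0$, the chain at $z_s$ leaves its pair with probability less than $b$. By (2), $\lambda_m(T_w)\le2b$. This proves the left inequality when $\varrho_m<1$, and it is trivial otherwise.

For the right inequality, fix any $w>0$ and put
$$\varepsilon=\lambda_k(T_w),\qquad d=k-m+1,\qquad\delta=d/k .$$
It suffices to prove $\min\{1,\varrho_m\}\le5\cdot10^5\varepsilon/\delta^4$. This is immediate if $\varepsilon>\delta^2/5000$, so assume $\varepsilon\le\delta^2/5000$. We will sample pairs that are short and mutually distant in the spectral embedding.

**The embedding.** Write $Q=Q_w$ and $\pi=\pi_w$. Let $\varphi_1=1,\varphi_2,\dots,\varphi_k$ be orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_k$. Define
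$$F=(\varphi_1,\dots,\varphi_k),\qquad\ell=|F|\ge1,\qquad\theta=F/\ell,\qquad D(x,y)=|\theta(x)-\theta(y)| .$$
The measure $\sigma=\pi\ell^2$ has total mass $k$. Since $\varrho_m$ is invariant under scaling, we may compute $R$ from
$$K(x,y)=\frac{Q(x,y)\,\ell(x)\ell(y)}{\sigma(x)\sigma(y)} .$$

Put $\alpha=\sqrt\delta/12$. Orthonormality gives $\sum_x\sigma(x)\,(\theta(x)\cdot\theta(z))^2=1$ for every $z$. If $D(x,z)\le3\alpha$, then $(\theta(x)\cdot\theta(z))^2\ge1-9\alpha^2=1-\delta/16$. Hence
$$\sigma\{x:D(x,z)\le3\alpha\}\le1+\delta/15.\tag{6}$$
We also have
$$|F(x)-F(y)|^2=(\ell(x)-\ell(y))^2+\ell(x)\ell(y)D(x,y)^2,$$
and the $Q$-average of the left side is $2\sum_{i\le k}\lambda_i\le2k\varepsilon$. Therefore
$$\sum_{x,y:\,D(x,y)>\alpha}K(x,y)\sigma(x)\sigma(y)\le\frac{2k\varepsilon}{\alpha^2}=\frac{288\,k\varepsilon}\delta.\tag{7}$$

**Good pairs.** Define a measure on ordered pairs by
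$$\nu(x,y)=Q(x,y)\min\{\ell(x),\ell(y)\}^2 .$$
Both marginals of $\nu$ are at most $\sigma$, and $\nu(x,y)\le K(x,y)\sigma(x)\sigma(y)$. The inequality $\min\{a,a'\}^2\ge a^2-2a|a-a'|$ and Cauchy–Schwarz show that its total mass is at least
$$k-2\sqrt k\sqrt{2k\varepsilon}\ge k-d/25 .$$
Call $(x,y)$ *good* if $D(x,y)\le\alpha$ and $K(x,y)\ge\delta/16$. By (7), the pairs that fail the first condition have $\nu$-mass at most $0.0576\,d$. By (6), those that fail only the second have $\nu$-mass at most $\frac\delta{16}\cdot k\cdot\frac{16}{15}=d/15$.

**Sampling.** We choose $n=m+\lfloor d/2\rfloor$ pairs in succession. At step $i$, a good pair $(x,y)$ is *available* if $D(x,x_j)>3\alpha$ for every $j<i$. By (6), the earlier choices exclude $\nu$-mass at most $i-1+d/15$.

Note that $\frac1{25}+0.0576+\frac2{15}<\frac14$ and $k-i+1\ge\lceil d/2\rceil$. The available mass is therefore at least
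$$k-i+1-\frac d4\;\ge\;\frac{k-i+1}2\;>\;0 .$$
Draw $(x_i,y_i)$ from $\nu$ conditioned on being available. Given the past, each endpoint has law at most $2\sigma/(k-i+1)$. By the triangle inequality, endpoints of different pairs are more than $\alpha$ apart.

Define the *load* of pair $i$ as the sum of $K(z_s,z_t)$ over positions $s$ in that pair and positions $t$ in the other pairs. Let $W$ be the total load. The bounds on the conditional laws, together with (7), give
$$\mathbb EW\le4\Big(\sum_{i=1}^n\frac2{k-i+1}\Big)^2\,\frac{288\,k\varepsilon}\delta\le\frac{13824\,k\varepsilon}{\delta^2}.$$
The last step uses $\sum_{j=\lceil d/2\rceil}^k1/j\le1+\log(2/\delta)\le\sqrt{3/\delta}$.

**Pruning.** Fix an outcome with $W\le\mathbb EW$, and discard the $\lfloor d/2\rfloor$ pairs of largest load. Each of the remaining $m$ pairs has load at most
$$\frac W{\lfloor d/2\rfloor+1}\le\frac{2W}d\le\frac{27648\,\varepsilon}{\delta^3}.$$
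Each also has $K(x_i,y_i)\ge\delta/16$. Every row sum of the resulting matrix $R$ is thus at most $16\cdot27648\,\varepsilon/\delta^4\le5\cdot10^5\varepsilon/\delta^4$. The same bound holds for its spectral radius. ∎

Taking $k=2m$ gives the inequality stated in the introduction, with $C=8\cdot10^6$. We have not optimized this constant.

### 5.1 A Matrix View

Theorem 5.1 also applies to matrices without symmetry. For a nonnegative rectangular matrix $A$, choose $m$ positive entries $A(x_i,y_i)$. Form the $m\times m$ matrix with zero diagonal and off-diagonal entries $A(x_i,y_j)/A(x_i,y_i)$. Let $\tilde\varrho_m(A)$ be its smallest possible spectral radius. For positive $A$, we have $\tilde\varrho_2(A)=e^{-\Delta/2}$, the quantity in the Birkhoff–Hopf inequality.

**Corollary 5.2.** Let $A\ge0$ have connected bipartite support and at least $2m$ rows and $2m$ columns, where $m\ge2$. Its singular values $s_1\ge s_2\ge\cdots$ satisfy
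$$\frac{s_{2m}}{s_1}\le1-\frac{\min\{1,\tilde\varrho_m(A)\}}{8\cdot10^6}.$$
Conversely, the supremum of $s_m/s_1$ over positive row and column scalings of $A$ is at least $1-2\tilde\varrho_m(A)$.

*Proof.* Take $c$ proportional to $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Every pair consists of a row and a column. So $R$ splits into blocks $E^{-1}N$ and $E^{-1}N^\top$, where $E$ and $N$ are the diagonal and off-diagonal parts of $(A(x_i,y_j))_{i,j}$. These blocks have the same spectrum, and hence $\varrho_m=\tilde\varrho_m(A)$.

If $w$ is the Perron vector of $c$, then $\lambda_{2m}(T_w)=1-s_{2m}/s_1$, which gives the first claim. For any $w$, the matrix $T_w$ is similar to a scaling of $c$ with largest eigenvalue $1$. Its positive eigenvalues are the nonzero singular values of a row and column scaling of $A$, which gives the second claim. ∎

### 5.2 The Cost of Equal Indices

At $m=k$, Theorem 5.1 loses a factor of order $k^4$. Some power of $k$ has to be lost.

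**Proposition 5.3.** For every $k\ge3$, there is a pretrained model with $\varrho_k\ge1$ and $\lambda_k^*\le2/\sqrt{k-1}$.

*Proof.* Put $N=k-1$ and $\varepsilon=N^{-1/2}$. Take hubs $x_1,\dots,x_N$ and leaves $y_1,\dots,y_N$. Up to normalization, let the nonzero entries of the symmetric matrix $c$ be
$$c(x_i,x_j)=1/N\ \ \text{for all }i,j,\qquad c(y_i,y_i)=1,\qquad c(x_i,y_i)=\varepsilon .$$
Apply (2), with $w=1$, to the set of all hubs and the $N$ single leaves. This gives $\lambda_k^*\le2\varepsilon$.

Suppose that some $k$-configuration has spectral radius below $1$. As in Theorem 5.1, its $N+1$ pairs are disjoint, so at least one contains no leaf. Two pairs without leaves would give a principal submatrix of spectral radius $2$. Thus there is exactly one, say $(x_i,x_j)$, and every leaf occurs in one of the other $N$ pairs. By disjointness, the pairs containing $y_i$ and $y_j$ are $(y_i,y_i)$ and $(y_j,y_j)$.

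If $i=j$, then $R$ has a cycle $x_i\to y_i\to x_i$ with entries $\varepsilon N$ and $\varepsilon$. If $i\ne j$, it has a cycle $x_j\to y_i\to x_i\to y_j\to x_j$ with entries $\varepsilon N,\varepsilon,\varepsilon N,\varepsilon$. In both cases the product is $1$. The spectral radius is therefore at least $1$, a contradiction. ∎

## 6 Conclusion

We determined how far the convergence theory of Tan and Hong can be freed from the reward. The worst-case gap of each pretrained model is exactly $2/(1+\kappa)$. Its worst-case mixing time, and its worst-case time to reach sets of constant stationary mass, are of order $\kappa$. Any faster guarantee must therefore restrict the reward or the regularization strength.

For higher eigenvalues, configurations of $m$ pairs govern the slow modes that rewards can create, up to an absolute constant and a factor of two in the index. With equal indices, the worst-case loss lies between the orders $k^{1/2}$ and $k^4$. We have not determined its exact exponent.

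## References

- Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. *STOC*, 2021.
- N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.
- M. Baker, J. Huh, M. Kummer, and O. Lorscheid. Lorentzian polynomials and matroids over triangular hyperfields 2: Analytic aspects. arXiv:2607.15375, 2026.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.
- P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192, 2020.
- P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. *J. Theoret. Probab.*, 9, 1996.
- S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 11, 2006.
- G. H. Golub and J. M. Varah. On a characterization of the best $\ell_2$-scaling of a matrix. *SIAM J. Numer. Anal.*, 11, 1974.
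- E. Hopf. An inequality for positive linear integral operators. *J. Math. Mech.*, 12, 1963.
- M. Kim and V. Rao. Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381, 2026.
- T. Koriyama and T. Liang. A Markov chain approach to preference alignment. arXiv:2606.22652, 2026.
- J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014.
- A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. *STOC*, 2012.
- T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17, 1965.
- S. Olesker-Taylor, T. Sauerwald, and J. Sylvester. Time-biased random walks and robustness of expanders. arXiv:2412.13109, 2024.
- R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: your language model is secretly a reward model. arXiv:2305.18290, 2023.
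- Z.-Y. Song, Q.-H. Cao, M.-x. Luo, and H. X. Zhu. Detailed balance in large language model-driven agents. arXiv:2512.10047, 2025.
- Z. Tan and Y. Hong. A theoretical lens for RL-tuned language models via energy-based models. arXiv preprint, December 2025.
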